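# The Outage Exponent at the Wiener Filter Output for Large Dimensional Channels with Independent Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Signal to Noise Ratio of the linear Wiener receiver is the quadratic form $\beta_K=y^*(YY^*+\rho I)^{-1}y$, where $Y$ is $N\times K$. We study the outage probability $\mathbb P(\beta_K\le t)$ for fixed $\rho>0$ as $K/N\to\alpha\in(0,\infty)$. The entries of $[y\ Y]$ are i.i.d. centred variables, real or proper complex, weighted by any bounded variance profile. Assuming only a finite variance, we give a variational formula for the exponential decay rate, exact up to an arbitrarily small shift of $t$. For the flat profile, the rate converges at every $t>0$, and we compare all i.i.d. signature laws. One complex law maximizes the rate at all noise levels and thresholds if and only if $\alpha\ge1/2$. A finite constellation can do so if and only if $\alpha\ge1$.

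## 1. Introduction

A receiver observes the $N$ dimensional vector $r=\Sigma s+n$. The vector $s=[s_0,\dots,s_K]^T$ has identity covariance, and the noise $n$ is independent of $s$ with covariance $\rho I_N$. With $\Sigma=[y\ Y]$, the Wiener (LMMSE) estimate of $s_0$ has the SNR
$$\beta_K=y^*(YY^*+\rho I_N)^{-1}y .$$
We work with the model of Kammoun, Kharouf, Hachem and Najim [1]:
$$\Sigma=K^{-1/2}\,[\sigma_{nk}W_{nk}]_{n=1,k=0}^{N,K}. \tag{1}$$
The following assumptions hold throughout.

- The noise level $\rho>0$ is fixed, and $K/N\to\alpha\in(0,\infty)$. We put $c=1/\alpha$.
- The deterministic numbers $\sigma_{nk}$ may depend on $K$, and lie in a fixed interval $[0,\sigma_{\max}]$.
- The $W_{nk}$ are independent copies of a fixed variable $W$ with values in $\mathbb F=\mathbb R$ or $\mathbb C$. It satisfies $\mathbb EW=0$ and $\mathbb E|W|^2=1$, and also $\mathbb EW^2=0$ if $\mathbb F=\mathbb C$.

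We put $\kappa=1/2$ in the real case and $\kappa=1$ in the complex case. As explained in [1], Model (1) covers multiple antenna, CDMA and MC-CDMA transmissions. In the last two, the law of $W$ is chosen by the designer of the signatures. The *flat* profile $\sigma_{nk}\equiv1$ describes CDMA with equal powers.

The Central Limit Theorem (CLT) of [1] was motivated by the outage probability $\mathbb P(\beta_K\le t)$. It also suggests a design rule, since the asymptotic variance is smallest when $|W|=1$. However, a CLT only describes thresholds within $O(K^{-1/2})$ of the typical SNR. For a link operated with a fixed margin, the relevant quantity is the *outage exponent*
$$E_K(t)=-\frac1K\log\mathbb P(\beta_K\le t).$$
We determine this exponent for Model (1), and we use it to find how far the design rule remains valid. Two causes of outage compete: a slight alignment of all interferers with $y$, and a near collision of $y$ with a few of them. The second is invisible in the CLT, and it can reverse the ranking of signature laws.

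**About the literature.** CLTs for $\beta_K$ were proved in increasing generality in [2], [3] and [1]. The closest work on the tails is that of Moustakas and Kazakopoulos [5], who treat Gaussian channels with receive correlations. Their starting point is an exact integration over the Gaussian vector $y$. The SNR is also the optimal value of a ridge regression, and large deviations of such values are computed in [6] by the replica method, for Gaussian design and noise. For non-Gaussian signatures, [7] studies deviations of extreme eigenvalues at vanishing load. We know of no earlier determination of $E_K$ for general non-Gaussian entries at positive load.

Our proof borrows ideas from work on the largest eigenvalue of sub-Gaussian Wigner matrices. Tilting by an auxiliary integral is due to Guionnet and Husson [8]. Separating a localized part, and locating the tilt by an intermediate value argument, come from Cook, Ducatez and Guionnet [9]. An inf-sup formula for variance profiles and sharp sub-Gaussian entries appears in [10]. Here the auxiliary integral is Gaussian and can be evaluated exactly. We need no tail assumption and no regularity of the profile.

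Section 2 puts the first order approximation in variational form, and Section 3 states the results. The main theorem is proved in Section 4, and its consequences in Section 5.

## 2. SNR Deterministic Approximation

Let $h(x)=x-1-\log x$. For $b\in(0,\infty)^K$, define
$$\omega_n(b)=\rho+\frac1K\sum_{k=1}^K\sigma_{nk}^2b_k,\qquad \phi(b)=\frac1K\sum_{n=1}^N\frac{\sigma_{n0}^2}{\omega_n(b)},$$
$$H(b)=\frac1K\sum_{k=1}^K h(b_k),\qquad R(b)=\frac1K\sum_{n=1}^N\log\omega_n(b),\qquad V=H+R .$$
The function $V$ is strictly convex and coercive in the variables $\log b_k$. It therefore has a unique minimizer $\bar b$, characterized by
$$\frac1{\bar b_k}=1+\frac1K\sum_{n=1}^N\frac{\sigma_{nk}^2}{\omega_n(\bar b)},\qquad 1\le k\le K. \tag{2}$$
With $t_n=1/\omega_n(\bar b)$ and $\tilde t_k=\bar b_k/\rho$, this is the system of [4] and [1, Proposition 1] at $z=-\rho$. The usual deterministic approximation of the SNR is thus $\bar\beta_K=\phi(\bar b)$. We write $V^*=V(\bar b)$.

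For the flat profile, the limiting objects are scalar. Put
$$v(b)=h(b)+c\log(\rho+b),\qquad b>0,$$
and denote its minimizer again by $\bar b$. Then $v'>0$ on $(\bar b,\infty)$, and the limiting SNR $\bar\beta=c/(\rho+\bar b)$ satisfies
$$\bar b=\frac1{1+\bar\beta},\qquad \rho\bar\beta+\frac{\bar\beta}{1+\bar\beta}=c. \tag{3}$$

## 3. SNR Large Deviations: the Outage Exponent

For $u\in\mathbb F^K$, $b\in[0,\infty)^K$ and $\theta\ge0$, let
$$Z_n(u)=\sigma_{n0}W_{n0}+\sum_{k=1}^K\sigma_{nk}u_kW_{nk},$$
$$L(u,b,\theta)=\theta\|u\|^2-\frac1{\kappa K}\sum_{n=1}^N\log\mathbb E\exp\Big(-\frac{\kappa\theta|Z_n(u)|^2}{\omega_n(b)}\Big).$$
With $\mathcal B=(0,\sqrt K]^K$, define
$$I_K(t)=\kappa\inf_{u\in\mathbb F^K,\ b\in\mathcal B}\Big\{V(b)-V^*+\sup_{\theta\ge0}\big(L(u,b,\theta)-\theta t\big)\Big\}. \tag{4}$$
The vector $u$ describes the colliding interferers, and $b$ describes the collective effect of the others.

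**Theorem 1.** *For all positive $t,\varepsilon,A$ and all sufficiently large $K$,*
$$E_K(t)\ge\min\{I_K(t+\varepsilon),A\}-\varepsilon, \tag{5}$$
$$I_K(t)\ge\min\{E_K(t+\varepsilon),A\}-\varepsilon. \tag{6}$$

For the flat profile, the shift and the truncation can be removed. For a finitely supported sequence $u$, let $Z(u)=W_0+\sum_{k\ge1}u_kW_k$, where the $W_k$ are independent copies of $W$. Put
$$\Lambda_u(m)=\sup_{\lambda\ge0}\big(-\lambda m-\log\mathbb Ee^{-\lambda|Z(u)|^2}\big).$$

**Corollary 1.** *Assume the flat profile. For every $t>0$, $E_K(t)$ converges to*
$$I(t)=\inf_{\|u\|^2\le t,\ b>0}\Big\{\kappa\big(v(b)-v(\bar b)\big)+c\,\Lambda_u\Big(\frac{(t-\|u\|^2)(\rho+b)}c\Big)\Big\}. \tag{7}$$
*The function $I$ is finite and continuous on $(0,\infty)$, and vanishes for $t\ge\bar\beta$.*

We now compare signature laws. We say that $W$ is *of PSK type* if $|W|=1$ and $-W$ has the law of $W$. Examples are BPSK over $\mathbb R$ and, over $\mathbb C$, $M$-PSK with $M\ge4$ even and the uniform law on the unit circle. Define
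$$J_K(t)=\kappa\inf\{V(b)-V^*:\ b\in\mathcal B,\ \phi(b)\le t\}.$$

**Theorem 2.** *For every law, $I_K\le J_K$. If the profile satisfies*
$$\liminf_K\frac1{K^2}\sum_{n=1}^N\sum_{k=1}^K\sigma_{n0}^2\sigma_{nk}^2>0,$$
*then there is $\delta>0$ such that, for large $K$, every law of PSK type has $I_K(t)=J_K(t)$ for all $t\ge\bar\beta_K-\delta$.*

The design rule of [1] thus holds for these laws over a window of fixed width. For the flat profile we can decide when it holds everywhere. Call a law *optimal at load $\alpha$* if, for every $\rho>0$ and $t>0$, it maximizes $I(t)$ among the laws on $\mathbb F$ allowed in Section 1.

**Theorem 3.** *Assume the flat profile. For $0<t<\bar\beta$, put $J(t)=\kappa\big(v(c/t-\rho)-v(\bar b)\big)$.*

1. *We have $I(t)\le J(t)$, with strict inequality unless $|W|=1$ almost surely.*
2. *Equality holds for every law of PSK type if $\rho t\ge c-1$. It holds for the uniform law on the circle if $\rho t\ge c-2$.*
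3. *Over $\mathbb C$, an optimal law exists if and only if $\alpha\ge1/2$. The uniform law on the circle is then optimal.*
4. *Over either field, every law of PSK type is optimal if $\alpha\ge1$, and no law with an atom is optimal if $\alpha<1$. Over $\mathbb R$, no law is optimal if $\alpha<1$.*

The last statement explains the failure at low load. Put $x_*=-Y^*(YY^*+\rho I)^{-1}y$. At the output of the filter $(YY^*+\rho I)^{-1}y$, interferer $k$ has power $|x_{*k}|^2$, and the total power of interference and noise is $\beta_K$.

**Proposition 1.** *Assume the flat profile, and fix $t>0$.*

1. *Let $p(t)=\sup\{\mathbb P(Z(u)=0):\|u\|^2\le t\}$. If $\alpha<1$, then*
$$\lim_{\rho\to0}I(t)=c\log\frac1{p(t)}\in(0,\infty].$$
2. *If $|W|=1$, $t<\bar\beta$ and $I(t)<J(t)$, then there is $\delta>0$ such that*
$$\mathbb P\big(\|x_*\|_\infty>\delta\ \big|\ \beta_K\le t\big)\to1 .$$

**Remark.** For $M$-PSK and $t\ge1$, we have $p(t)=1/M$. The outage floor is then the probability $M^{-N}$ that two given signatures coincide. For BPSK and $1/2\le t<1$, we have $p(t)=1/4$. This value is attained at $u=(1/2,1/2)$. It cannot be exceeded, because $\mathbb P(|\sum u_kW_k|\le\|u\|)\ge1/2$ for random signs [13].

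## 4. Proof of Theorem 1

We write $\beta=\beta_K$ and $\widetilde D_n=\operatorname{diag}(\sigma_{n1}^2,\dots,\sigma_{nK}^2)$. For a vector $\xi$, $|\xi|^2$ denotes the vector $(|\xi_k|^2)_k$. Constants $C$ do not depend on $K$. The letter $G$ denotes a standard Gaussian variable on $\mathbb F$, with density proportional to $e^{-\kappa|z|^2}$. Lebesgue measure on $\mathbb F^K$ is normalized by $\int e^{-\kappa\|\xi\|^2}d\xi=1$.

We use the pseudo-distance
$$d(b,b')=\frac1K\sum_n|\omega_n(b)-\omega_n(b')|.$$
The map $\lambda\mapsto-\log\mathbb Ee^{-\lambda|Z_n(u)|^2}$ is concave and continuously differentiable, with slope in $[0,\sigma_{\max}^2(1+\|u\|^2)]$. Hence, for bounded $\|u\|$, the function $L$ is concave and uniformly Lipschitz in $\theta\ge0$. If $\theta$ is bounded too, then $L$ and $R$ are uniformly Lipschitz in $b$ for $d$.

### 4.1. A Gaussian integral and a truncation

Let $F(x)=\|x\|^2+\|y+Yx\|^2/\rho$ and $M=I_K+Y^*Y/\rho$. Completing the square gives
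$$F(x)=\beta+(x-x_*)^*M(x-x_*).$$
In particular, $\beta=\min F$ and $\|x_*\|^2\le\beta$. For $\theta>0$, put
$$\ell=\frac1K\log\det(YY^*+\rho I),\qquad \Phi(u,\xi,\theta)=\rho^{-\kappa N}\exp\Big(-\kappa K\theta\,F\big(u+\xi/\sqrt{K\theta}\big)\Big).$$
Given $\Sigma$, let $g$ be a centred Gaussian vector on $\mathbb F^K$ with covariance $M^{-1}\le I$ (circular if $\mathbb F=\mathbb C$), and let $\mathbb P_g$ be its law. For every Borel set $T$,
$$\int_T\Phi(u,\xi,\theta)\,d\xi=e^{-\kappa K(\theta\beta+\ell)}\ \mathbb P_g\big(\sqrt{K\theta}(x_*-u)+g\in T\big). \tag{8}$$

Call row $n$ *bad* if $\sum_{k=1}^K|W_{nk}|^2>2K$. By the law of large numbers, this has probability $q_K\to0$. Let $\mathbb P_1$ be the law of the array $(W_{nk})$ after every bad row, including its entry $W_{n0}$, is replaced by zero. Let $\mathbb P_2$ be its law conditioned on having no bad row. Setting a row to zero decreases $F$, so
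$$(1-q_K)^N\,\mathbb P_2(\beta\le t)\le\mathbb P(\beta\le t)\le\mathbb P_1(\beta\le t). \tag{9}$$
Under both $\mathbb P_i$, the rows are independent and never bad. The law of each row is within $q_K$ of the original one in total variation.

### 4.2. Three lemmas

Fix constants $C_0$ and $\Theta>1$, and a sequence $\delta_K\to0$. Unless stated otherwise, $\delta_K=K^{-1/10}$. A pair $(u,\xi)$ is *admissible* if
$$\|u\|^2\le C_0,\qquad \|\xi\|^2\le C_0K,\qquad \max\Big\{\|\xi\|_\infty,\ |u^*\xi|,\ \max_n|u^*\widetilde D_n\xi|\Big\}\le\delta_K\sqrt K .$$

**Lemma 1.** *For $i=1,2$, uniformly over admissible pairs and $\theta\in[1/\Theta,\Theta]$,*
$$\mathbb E_i\Phi(u,\xi,\theta)=\exp\Big(-\kappa\|\xi\|^2-\kappa K\big[R(|\xi|^2)+L(u,|\xi|^2,\theta)+o(1)\big]\Big).$$

*Proof.* Put $X_n=K^{-1/2}\sum_{k\ge1}\sigma_{nk}\xi_kW_{nk}$. Then
$$K\theta F\big(u+\xi/\sqrt{K\theta}\big)=K\theta\|u\|^2+\|\xi\|^2+o(K)+\frac1\rho\sum_n|\sqrt\theta Z_n(u)+X_n|^2, \tag{10}$$
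where the $o(K)$ term is deterministic.

Fix $n$, and write $\sqrt\theta Z_n(u)=\sum_{k\ge0}a_kW_{nk}$ and $X_n=\sum_{k\ge0}e_kW_{nk}$. The norms $\|a\|$ and $\|e\|$ are bounded, while $\|e\|_\infty$ and $a^*e$ are $O(\delta_K)$. The set $\mathcal J=\{k:|a_k|>\sqrt{\delta_K}\}$ has $O(1/\delta_K)$ elements. Hence $\sum_{k\in\mathcal J}e_kW_{nk}\to0$ in $L^2$.

Outside $\mathcal J$, all coefficients tend uniformly to zero. By Lindeberg's theorem, each of
$$\sum_{k\notin\mathcal J}(a_k+e_k)W_{nk}\qquad\text{and}\qquad\sum_{k\notin\mathcal J}a_kW_{nk}+\|e\|G$$
is within $o(1)$, in bounded Lipschitz distance, of the multiple of $G$ with the same variance. The two variances differ by $o(1)$. Both variables are independent of $\sum_{k\in\mathcal J}a_kW_{nk}$. With $\omega_n=\omega_n(|\xi|^2)=\rho+\|e\|^2$, it follows that
$$\begin{aligned}\mathbb E_ie^{-\kappa|\sqrt\theta Z_n(u)+X_n|^2/\rho}&=\mathbb Ee^{-\kappa|\sqrt\theta Z_n(u)+\|e\|G|^2/\rho}+o(1)\\&=(\rho/\omega_n)^\kappa\,\mathbb Ee^{-\kappa\theta|Z_n(u)|^2/\omega_n}+o(1).\end{aligned}$$
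The error is uniform, because the argument applies along any sequence of parameters. The main term is bounded away from zero by Jensen's inequality. Multiplying over $n$ proves the lemma. ∎

The first part of the next lemma combines Maurey's sampling argument [11] with Csiszár's bound for convex sets [12].

**Lemma 2.** *The following estimates hold uniformly.*

1. *Let $\mathcal D$ be a convex Borel subset of $\{b\in(0,\infty)^K:\sum b_k\le C_0K\}$, and let $f$ be $C$-Lipschitz for $d$. Then*
$$\int_{|\xi|^2\in\mathcal D}e^{-\kappa\|\xi\|^2-\kappa Kf(|\xi|^2)}d\xi\le\exp\Big(-\kappa K\big[\inf_{\mathcal D}(H+f)+o(1)\big]\Big).$$
2. *Let $\|u\|^2\le C_0$, $b\in\mathcal B$ and $\sum b_k\le(C_0-1)K$. There is a Borel set $T$ on which $(u,\xi)$ is admissible and $d(|\xi|^2,b)=o(1)$, such that*
$$\int_Te^{-\kappa\|\xi\|^2}d\xi\ge e^{-\kappa K(H(b)+o(1))}.$$

*Proof.* 1) Each $b\in\mathcal D$ is a convex combination of $0$ and the $K$ coordinate vectors multiplied by $C_0K$. Let $\hat b$ be the average of $m=\lfloor\sqrt K\rfloor$ independent draws from this combination. Then $\omega_n(\hat b)$ has mean $\omega_n(b)$ and variance at most $C/m$, so $\mathbb E\,d(\hat b,b)\le C/\sqrt m$. Consequently $\mathcal D$ is covered by $(K+1)^m=e^{o(K)}$ convex subsets of $d$-diameter $o(1)$.

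Let $\mathcal D'$ be one of them. Let $\xi$ be standard Gaussian, and suppose that $\pi=\mathbb P(|\xi|^2\in\mathcal D')>0$. The conditional mean $b'$ of $|\xi|^2$ given this event belongs to $\mathcal D'$. With $\lambda_k=\kappa(1-1/b'_k)$, Jensen's inequality gives
$$\pi\, e^{\sum\lambda_kb_k'}\le\mathbb Ee^{\sum\lambda_k|\xi_k|^2}=\prod_k(b'_k)^\kappa .$$
Thus $\pi\le e^{-\kappa KH(b')}$. Since $f=f(b')+o(1)$ on $\mathcal D'$, summing over the cover proves the claim.

2) Sample $\xi_k=\sqrt{b_k}\,G_k$ independently. The variables $\xi_k$, $u^*\xi$ and $u^*\widetilde D_n\xi$ are Gaussian with variance $O(\sqrt K)$. With probability tending to one, they are all at most $K^{2/5}$ in modulus. Also $K^{-2}\sum b_k^2=O(K^{-1/2})$. Hence the three quantities
$$d(|\xi|^2,b),\qquad \frac1K\sum_k(|\xi_k|^2-b_k),\qquad \frac1K\sum_k(|G_k|^2-1)$$
are $O(K^{-1/4})$ in $L^1$. Let $T$ be the set where the first bounds hold and these three quantities are at most $K^{-1/8}$ in modulus. Its probability tends to one. On $T$, the ratio of $e^{-\kappa\|\xi\|^2}$ to the sampling density is $e^{-\kappa K(H(b)+o(1))}$. ∎

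The deterministic approximation of $\ell$ is known under stronger moment assumptions [4]. We need it with a superexponentially small probability of failure.

**Lemma 3.** *For $i=1,2$ and $\eta>0$, $\ K^{-1}\log\mathbb P_i(|\ell-V^*|>\eta)\to-\infty$.*

*Proof.* Let $Y_n$ be row $n$ of $Y$, and let $M_n=M-Y_n^*Y_n/\rho$. Setting this row to zero decreases $K\ell$ by
$$\Delta_n=\log(1+Y_nM_n^{-1}Y_n^*/\rho)\in[0,C].$$
Here $Y_nM_n^{-1}Y_n^*=K^{-1}wBw^*$, where $w=(W_{n1},\dots,W_{nK})$. The matrix $B$ depends only on the other rows, and $\|B\|\le\sigma_{\max}^2$.

Write $W=W'+W''$, with both terms centred, $W'$ bounded, and $\mathbb E|W''|^2$ as small as we wish. The quadratic form built from $W'$ has variance $O(K)$. By Cauchy–Schwarz, under the original law of $w$,
$$K^{-1}\mathbb E|wBw^*-\operatorname{tr}B|\le O(K^{-1/2})+C(\mathbb E|W''|^2)^{1/2}.$$
So $K^{-1}(wBw^*-\operatorname{tr}B)\to0$ in probability, uniformly in $B$. The same is true under $\mathbb P_i$. Given the other rows, the mean absolute deviation of $\Delta_n$ is therefore at most some deterministic $\eta_K\to0$.

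Reveal the rows one at a time. The martingale differences of $K\ell$ are bounded by $C$, and their conditional first absolute moments are at most $\eta_K$. For every fixed real $\lambda$, this yields
$$1\le\mathbb E_ie^{\lambda K(\ell-\mathbb E_i\ell)}\le(1+C_\lambda\eta_K)^N=e^{o(K)}. \tag{11}$$
Thus $\ell$ concentrates superexponentially around its mean.

To identify the mean, take $y=0$, $u=0$ and $\theta=1$, so that $\beta$, $x_*$ and $L$ vanish. The set $T=\{|\xi|^2\in\mathcal B,\ \|\xi\|^2\le4K\}$ satisfies $\mathbb P_g(g\in T)\ge1/2$ for large $K$. Equation (8), Lemma 1 and Lemma 2(1) give $\mathbb E_ie^{-\kappa K\ell}\le e^{-\kappa K(V^*+o(1))}$. Using instead the set of Lemma 2(2) with $b=\bar b\in(0,1]^K$ gives the reverse inequality. By (11), $\mathbb E_i\ell-V^*\to0$. ∎

### 4.3. Upper bound on the outage probability

We prove (5). Put $\eta=\varepsilon/4$. Let $C_1$ be a Lipschitz constant of $\theta\mapsto L(u,b,\theta)-\theta t$, valid for all $b$ and all $\|u\|^2\le t$. Choose $\Theta>1$ with $C_1/\Theta\le\eta$ and $\kappa\varepsilon\Theta\ge A$. Take $C_0=2\Theta t+8$, and define
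$$S(u,b)=\max_{1/\Theta\le\theta\le\Theta}\big(L(u,b,\theta)-\theta t\big).$$

Let $\mathcal U$ be the set of vectors with $\|u\|^2\le t$, at most $tK^{2/3}$ nonzero coordinates, and real and imaginary parts in $K^{-1}\mathbb Z$. Then $|\mathcal U|=e^{o(K)}$. Let $\mathcal G$ be a grid of $[1/\Theta,\Theta]$ with $O(K)$ points and mesh at most $1/K$. Let $T_{u,\theta}$ be the set of $\xi$ such that $(u,\xi)$ is admissible, $|\xi|^2\in\mathcal B$, and
$$L(u,|\xi|^2,\theta)-\theta t\ge S(u,|\xi|^2)-\eta .$$
We claim that, for large $K$, every matrix with $\beta\le t$ satisfies
$$\sum_{u\in\mathcal U,\ \theta\in\mathcal G}\mathbb P_g\big(\sqrt{K\theta}(x_*-u)+g\in T_{u,\theta}\big)\ge\frac12. \tag{12}$$

Keep the coordinates of $x_*$ that exceed $K^{-1/3}$ in modulus, and round their real and imaginary parts toward zero. This gives a vector $u\in\mathcal U$. The remainder $x'=x_*-u$ satisfies
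$$\|x'\|^2\le t,\qquad\|x'\|_\infty\le K^{-1/3},\qquad\sum_k|u_kx'_k|=O(K^{-2/3}).$$
With $\mathbb P_g$-probability at least $1/2$, we have $\|g\|^2\le4K$, and all of $|g_k|$, $|u^*g|$, $|u^*\widetilde D_ng|$ are at most $K^{1/6}$. On this event, put $\xi(\theta)=\sqrt{K\theta}\,x'+g$. For all $\theta\le\Theta$, the pair $(u,\xi(\theta))$ is admissible and $\|\xi(\theta)\|_\infty^2=O(K^{1/3})$.

Consider the continuous function
$$\theta\mapsto(\partial_3L)(u,|\xi(\theta)|^2,\theta)-t$$
on $[1/\Theta,\Theta]$, where $\partial_3$ is the derivative in the last argument. If it has a zero, call that point $\theta_1$. If it is positive throughout, take $\theta_1=\Theta$. If it is negative throughout, take $\theta_1=1/\Theta$. In every case, concavity shows that $\theta_1$ attains the maximum defining $S(u,|\xi(\theta_1)|^2)$.

Moving to the nearest $\theta\in\mathcal G$ changes $|\xi|^2$ by $O(1/K)$ in the distance $d$. The coordinates of $\xi(\theta)$ are almost surely nonzero at all grid points. Hence $\xi(\theta)\in T_{u,\theta}$, which proves (12).

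Now combine (8) and (12), and then apply Lemma 1 and Lemma 2(1) with $f=R+S(u,\cdot)$:
$$\begin{aligned}\mathbb P_1(\beta\le t,\ \ell\le V^*+\eta)&\le2\sum_{u,\theta}e^{\kappa K(\theta t+V^*+\eta)}\int_{T_{u,\theta}}\mathbb E_1\Phi\,d\xi\\&\le\exp\Big(-\kappa K\Big[\inf_{u\in\mathcal U,\,b\in\mathcal B}\big(V(b)-V^*+S(u,b)\big)-2\eta+o(1)\Big]\Big).\end{aligned}$$

It remains to remove the restriction on $\theta$. The maximum $S_0$ of $L-\theta t$ over $[0,\Theta]$ is at most $S+\eta$. If $S_0\le\varepsilon\Theta$, the concave function $L-\theta(t+\varepsilon)$ vanishes at $0$ and is nonpositive at $\Theta$. Its supremum over all $\theta\ge0$ is then at most $S_0$. Since $V\ge V^*$, in all cases
$$\kappa\big(V(b)-V^*+S(u,b)\big)\ge\min\{I_K(t+\varepsilon),\kappa\varepsilon\Theta\}-\eta .$$
Together with Lemma 3 and (9), this proves (5).

### 4.4. Lower bound on the outage probability

We prove (6), and may assume that $I_K(t)\le A$. Choose $(u,b)$ for which the expression in braces in (4) has a value $Q\le I_K(t)/\kappa+1/K$. Since $L\ge\theta\|u\|^2$, we have $\|u\|^2\le t$. Also $H(b)\le C$, so $\sum b_k\le CK$. Take the set $T$ of Lemma 2(2), with $C_0$ large enough. Let $\mu$ be the probability on $T$ with density proportional to $e^{-\kappa\|\xi\|^2}$.

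Put $\eta=\varepsilon/4$. Choose $\Theta>1$ with $\Theta\eta\ge\max\{t,\ A/\kappa+2+2\eta\}$. For $\xi\in T$ and $\theta\in[1/\Theta,\Theta]$, define
$$d\mathbb P_{\xi,\theta}=\frac{\Phi(u,\xi,\theta)}{\mathbb E_2\Phi(u,\xi,\theta)}\,d\mathbb P_2 .$$
By (10), the rows remain independent, and row $n$ is reweighted by $e^{-\kappa|\sqrt\theta Z_n(u)+X_n|^2/\rho}$. By Jensen's inequality, its density is at most $C$ with respect to its law under either $\mathbb P_2$ or $\mathbb P$. The weight is $C|Z_n(u)|$-Lipschitz in $\theta$. Therefore
$$\|\mathbb P_{\xi,\theta}-\mathbb P_{\xi,\theta'}\|_{TV}\le CK|\theta-\theta'|. \tag{13}$$

*Change of measure.* By Lemma 3 and the density bound $C^N$, we have $\mathbb P_{\xi,\theta}(\ell<V^*-\eta)\le e^{-K}$ for large $K$. Let $\mathcal A$ be an event. Integrate (8) over $\mathcal A\cap\{\ell\ge V^*-\eta\}$ under $\mathbb P_2$, and bound $\mathbb P_g$ by one. Lemma 1, Lemma 2(2) and the inequality $V(b)+L(u,b,\theta)\le V^*+Q+\theta t$ give
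$$\int\mathbb P_{\xi,\theta}(\mathcal A)\,\mu(d\xi)\le e^{-K}+e^{\kappa K(Q+2\eta)}\,\mathbb E_2\big[e^{\kappa K\theta(t-\beta)}1_{\mathcal A}\big]. \tag{14}$$

*Concentration under the tilted law.* Let $s=t+2\eta$. Let $\beta^{(n)}$ and $x^{(n)}$ be the minimum and the minimizer of $F$ with row $n$ omitted. Then $\|x^{(n)}\|^2\le\beta^{(n)}$ and
$$0\le\beta-\beta^{(n)}\le|Z_n(x^{(n)})|^2/(K\rho).$$
If $\beta^{(n)}\ge s$, omitting the row does not change $\min(\beta,s)$. The Efron–Stein inequality and the bound on the row densities therefore give
$$\operatorname{Var}_{\xi,\theta}\big(\min(\beta,s)\big)\le CN\sup_{n,\ \|x\|^2\le s}\mathbb E\min\Big(s,\frac{|Z_n(x)|^2}{K\rho}\Big)^2 .$$
Split $Z_n(x)=Z'+Z''$ according to $W=W'+W''$, as in Lemma 3. The integrand is at most $C(|Z'|^4/K^2+|Z''|^2/K)$. The variance is thus at most $O(1/K)+C\,\mathbb E|W''|^2$, where $C$ does not depend on the splitting. So it tends to zero uniformly in $\xi$ and $\theta$.

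*Choice of the tilt.* Put $\pi_\xi(\theta)=\mathbb P_{\xi,\theta}(\beta<t+\eta)$. For $\theta=\Theta$ and $\mathcal A=\{\beta\ge t+\eta\}$, the right side of (14) tends to zero. Hence $\pi_\xi(\Theta)\ge1/2$ on a set of $\mu$-measure at least $1/2$.

Take a grid of $[1/\Theta,\Theta]$ with $O(K^2)$ points and mesh at most $K^{-2}$, containing both endpoints. For $\xi$ in the set just found, let $\theta$ be the first grid point with $\pi_\xi(\theta)\ge1/2$. We claim that
$$\mathbb P_{\xi,\theta}(\mathcal A_\theta)\ge\tfrac12,\qquad\text{where }\ \mathcal A_\theta=\{\beta\le t+2\eta,\ \ \theta(t-\beta)\le\eta\}.$$
If $\theta=1/\Theta$, this follows from $t/\Theta\le\eta$. Otherwise, (13) gives $\pi_\xi(\theta)\in[1/2,2/3]$. The variance bound then forces $\min(\beta,s)$ to concentrate at $t+\eta$, and the claim follows again.

Summing (14) over the grid with $\mathcal A=\mathcal A_\theta$, we obtain
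$$\tfrac14\le CK^2\Big(e^{-K}+e^{\kappa K(Q+3\eta)}\,\mathbb P_2(\beta\le t+2\eta)\Big).$$
By (9), $E_K(t+\varepsilon)\le I_K(t)+\varepsilon$ for large $K$. This proves (6) and Theorem 1. ∎

## 5. Proofs of the Consequences

### 5.1. Proof of Corollary 1

Taking $u=0$ and $b=\max(\bar b,c/t-\rho)$ shows that $I$ is finite, and zero for $t\ge\bar\beta$. It is clearly nonincreasing.

For the flat profile, Jensen's inequality allows us to take $b$ constant in (4). Substituting $\lambda=\kappa\theta/(\rho+b)$ then turns (4) into (7), with $N/K$ in place of $c$ and with the restrictions $u\in\mathbb F^K$ and $b\le\sqrt K$. Near minimizers have $b$ in a fixed compact subset of $(0,\infty)$, and $\Lambda_u$ is nonincreasing. Hence, for $0<\varepsilon<t$,
$$I(t+\varepsilon)-o(1)\le I_K(t)\le I(t-\varepsilon)+o(1).$$
By Theorem 1, it suffices to show that $I$ is continuous.

The entropy form of the Cramér transform is
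$$\Lambda_u(m)=\inf\{\mathbb Ef\log f:\ f\ge0,\ \mathbb Ef=1,\ \mathbb Ef|Z(u)|^2\le m\}. \tag{15}$$
Thus $I(t)$ is the infimum of the cost $\kappa(v(b)-v(\bar b))+c\,\mathbb Ef\log f$ under the constraint
$$\|u\|^2+\frac c{\rho+b}\,\mathbb Ef|Z(u)|^2\le t.$$
Fix $t_0>0$ and $a\in(0,1/2)$. For $t\ge t_0$, take a feasible $(u,b,f)$ with cost at most $I(t)+a$. Then $b$, $1/b$ and $\mathbb Ef\log f$ are bounded in terms of $t_0$. There is therefore $B=B(a,t_0)\ge1$ with $\mathbb Ef1_{f>B}\le a$.

Let $f'$ be the density proportional to $f1_{f\le B}$. It satisfies $f'\le\min\{2B,f/(1-a)\}$ and $\mathbb Ef'\log f'\le\mathbb Ef\log f+Ca$. Put $u'=(1-\eta)u$ and $\rho+b'=(\rho+b)(1+a)^2/(1-a)$. Since $Z(u')=(1-\eta)Z(u)+\eta W_0$,
$$|Z(u')|^2\le(1+a)|Z(u)|^2+(1+1/a)\eta^2|W_0|^2.$$
The left side of the constraint for $(u',b',f')$ is then at most
$$(1-\eta)\|u\|^2+\frac{t-\|u\|^2}{1+a}+\frac{2cB(1+1/a)}\rho\,\eta^2\le(1-\eta/2)t,$$
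for a small $\eta=\eta(a,t_0)>0$. Therefore $I((1-\eta/2)t)\le I(t)+Ca$ for all $t\ge t_0$, with $C$ independent of $a$. This proves continuity. ∎

### 5.2. An inequality for unit modulus signatures

**Lemma 4.** *Let $\gamma=0$ for a law of PSK type, or $\gamma=1/2$ for the uniform law on the circle. For $z,a\in\mathbb F$ and $\omega>0$,*
$$\mathbb Ee^{-\kappa|z+aW|^2/\omega}\le\Big(\frac\omega{\omega+|a|^2}\Big)^{\kappa\gamma}e^{-\kappa|z|^2/(\omega+|a|^2)}.$$

*Proof.* By scaling, assume $\omega=1$.

A law of PSK type satisfies $\mathbb Ee^{2\kappa\operatorname{Re}(\zeta W)}\le e^{\kappa|\zeta|^2}$. In the real case, this is $\cosh\zeta\le e^{\zeta^2/2}$. In the complex case, expand in series. The odd moments vanish, and for $j\ge1$ we have $\mathbb E(\operatorname{Re}\zeta W)^{2j}\le|\zeta|^{2j}/2$ and $4^j/(2(2j)!)\le1/j!$. Now use
$$|z+aW|^2\ge2\operatorname{Re}\big(\bar\zeta(z+aW)\big)-|\zeta|^2$$
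with $\zeta=z/(1+|a|^2)$. This gives the case $\gamma=0$.

For the uniform law, put
$$\psi(x)=\log\mathbb Ee^{2x\operatorname{Re}W}=\log\sum_{j\ge0}\frac{x^{2j}}{(j!)^2}.$$
With $x=|az|$ and $w=1+|a|^2$, the claim follows from
$$\psi(x)\le\chi(x):=\min_{w\ge1}\Big(w-1+\frac{x^2}w-\frac12\log w\Big).$$
The minimizer is $\max(1,w_x)$, where $w_x=(1+\sqrt{1+16x^2})/4$. So $\chi(0)=0$ and $\chi'(x)=2x/\max(1,w_x)$.

The series gives $\psi'(x)\le2x$. It also gives Bessel's equation in the form $\psi''+\psi'^2+\psi'/x=4$. Since $\psi$ is convex, $\psi'^2+\psi'/x\le4$, which implies $\psi'(x)\le2x/w_x$. Hence $\psi'\le\chi'$, and $\psi(0)=0$ completes the proof. ∎

Apply the lemma successively to $W_{n1},\dots,W_{nK}$, and then use $|W_{n0}|=1$. With $r_n=u^*\widetilde D_nu$, we obtain
$$-\frac1\kappa\log\mathbb Ee^{-\kappa\theta|Z_n(u)|^2/\omega}\ge\frac{\theta\sigma_{n0}^2}{\omega+\theta r_n}+\gamma\log\frac{\omega+\theta r_n}\omega. \tag{16}$$

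### 5.3. Proof of Theorem 2

Jensen's inequality gives $L(0,b,\theta)\le\theta\phi(b)$, so $I_K\le J_K$.

Let $W$ be of PSK type. Fix $\theta_0>0$ with $\theta_0\sigma_{\max}^4N/K\le\rho^2/2$ for all $K$. Since $r_n\le\sigma_{\max}^2\|u\|^2$, inequality (16) gives $L(u,b,\theta_0)\ge\theta_0\phi(b)$ for all $u$. Hence
$$I_K(t)\ge\kappa\min_{\mathcal B}\Psi,\qquad\Psi=V-V^*+\theta_0(\phi-t)^+.$$
It suffices to show that a minimizer $b$ satisfies $\phi(b)\le t$.

Suppose that $\phi(b)>t$. Then $b$ is a local minimizer of $V+\theta_0\phi$ on $\mathcal B$, and
$$\tfrac12-1/b_k\le K\,\partial_{b_k}(V+\theta_0\phi)\le C-1/b_k .$$
So $b\in[1/C,2]^K$, and $b$ is a critical point. By (2), $\bar b$ lies in such a box too.

For any $b'$ in this box, the functions $s\mapsto V(e^sb')$ and $s\mapsto\phi(e^sb')$ have uniformly bounded second derivatives on $[-1,1]$. The assumption on the profile gives a constant $c_1>0$ with
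$$\frac d{ds}\phi(e^sb')\Big|_{s=0}=-\frac1{K^2}\sum_{n,k}\frac{\sigma_{n0}^2\sigma_{nk}^2b'_k}{\omega_n(b')^2}\le-c_1 .$$
At the critical point $b$, the derivative of $V(e^sb)$ at $s=0$ is therefore at least $\theta_0c_1$. Taking a small negative $s$ shows that $\Psi(b)\ge V(b)-V^*\ge c_2$, where $c_2>0$ does not depend on $K$ or $t$.

On the other hand, let $t\ge\bar\beta_K-\delta$ and $s=2\delta/c_1$. For small $\delta$ we have $\phi(e^s\bar b)\le t$, so $\Psi(e^s\bar b)\le C\delta^2<c_2$. This contradicts the minimality of $b$. ∎

### 5.4. Proof of Theorem 3

Put $b_t=c/t-\rho$, so that $b_t>\bar b$.

*Part 1.* The choice $u=0$, $b=b_t$ in (7) gives $I\le J$. Suppose that $|W|$ is not constant. Inserting $f=1-s(1_{|W_0|>1}-\mathbb P(|W|>1))$ in (15) shows that $\Lambda_0(1-\delta)=O(\delta^2)$. Since $v'(b_t)>0$, decreasing $b$ slightly lowers the cost.

*Part 2.* The hypothesis reads $(1-\gamma)(c-\rho t)\le1$, or equivalently
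$$(1-\gamma)\,\frac{c\,b_t}{\rho+b_t}\le1. \tag{17}$$
Take $(u,b)$ in (7), and put $r=\|u\|^2$. If $b\ge b_t$, the cost is at least $J(t)$. If $b<b_t$ and $r=0$, it is infinite. Otherwise, choose $\theta=(b_t-b)/r$ and $\lambda=\kappa\theta/(\rho+b)$. Then $c/(\rho+b+\theta r)=t$. By (16), the cost minus $J(t)$ is at least $\kappa$ times
$$v(b)-v(b_t)+(b_t-b)+c\gamma\log\frac{\rho+b_t}{\rho+b}=\int_b^{b_t}\Big(\frac1s-\frac{c(1-\gamma)}{\rho+s}\Big)ds.$$
The integrand is nonnegative by (17).

*Parts 3 and 4.* The assertions of optimality follow from Parts 1 and 2. For the converses, assume $c>1$.

We first compute the exponent of Gaussian entries. Here $\Lambda_u(m)=\kappa h(\min\{1,m/(1+\|u\|^2)\})$, so $u=0$ is best in (7). Values $b>b_t$ cost more than $b_t$. On $(0,b_t]$, the minimum is at $b=1/(1+t)$, which belongs to this interval by (3). We obtain
$$I_{\rm Gauss}(t)=\kappa\Big(\rho(t-\bar\beta)+\log\frac{1+t}{1+\bar\beta}-c\log\frac t{\bar\beta}\Big),$$
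in agreement with [5, Corollary 2]. By (3), $c-1<\rho\bar\beta<c$. Hence, as $\rho\to0$,
$$I_{\rm Gauss}(2)=\kappa(c-1)\log(1/\rho)+O(1). \tag{18}$$

For any law, take $u=(-1,0,\dots)$ and $b=\bar b$ in (7). Since $\Lambda_u(m)\le-\log\mathbb P(|Z(u)|^2\le m)$,
$$I(2)\le-c\log\mathbb P\big(|W_0-W_1|^2\le\rho/c\big). \tag{19}$$
If $W$ has an atom, this stays bounded as $\rho\to0$. By (18), such a law is not optimal.

An optimal law must have $|W|=1$, by Parts 1 and 2 applied to $t\in((c-1)/\rho,\bar\beta)$. Over $\mathbb R$, it would then have an atom, so none exists. Over $\mathbb C$, divide the circle into $O(\rho^{-1/2})$ arcs of length at most $\sqrt{\rho/c}$. By Cauchy–Schwarz, $W_0$ and $W_1$ fall in the same arc with probability at least $\sqrt\rho/C$. So (19) gives
$$I(2)\le\frac c2\log(1/\rho)+O(1).$$
If $c>2$, this is smaller than (18) for small $\rho$. No law is therefore optimal when $\alpha<1/2$. ∎

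### 5.5. Proof of Proposition 1

*Part 1.* Taking $b=\bar b$ in (7) gives $I(t)\le c\log(1/p(t))$ for every $\rho$.

Conversely, suppose that $I(t)\to a<\infty$ along a sequence $\rho_j\to0$, and take near minimizers $(u^j,b_j)$. Since $c>1$,
$$c\log(\rho_j+b_j)\le v(b_j)\le v(\rho_j)+C\to-\infty .$$
So the argument of $\Lambda_{u^j}$ in (7) tends to zero.

Order the coordinates of $u^j$ by decreasing modulus. Along a subsequence, $u^j\to u$ coordinatewise, with $\|u\|^2\le t$, and $Z(u^j)$ converges in law to some $Z_\infty$. For every $\lambda\ge0$, we get $a\ge-c\log\mathbb Ee^{-\lambda|Z_\infty|^2}$. Hence $\mathbb P(Z_\infty=0)\ge e^{-a/c}>0$.

For each $m$, the variable $Z_\infty$ is distributed as $W_0+\sum_{k\le m}u_kW_k$ plus an independent remainder. By the Kolmogorov–Rogozin inequality [14], a sum of $m$ independent variables whose atoms have mass at most $q<1$ has atoms of mass $O_q(m^{-1/2})$. In the complex case, apply this to a generic real projection. Since $Z_\infty$ has an atom, $u$ must be finitely supported.

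Beyond this support, the coordinates of $u^j$ tend uniformly to zero. By Lindeberg's theorem the remainder is a centred Gaussian, and the atom forces it to vanish. Thus $p(t)\ge\mathbb P(Z(u)=0)\ge e^{-a/c}$, as required.

*Part 2.* No row is bad, so $\mathbb P_1=\mathbb P$. Let $\delta'_K\to0$. Repeat Section 4.3 on the event $\{\beta\le t,\ \|x_*\|_\infty\le\delta'_K\}$, with $\mathcal U=\{0\}$, $x'=x_*$ and $\delta_K=\sqrt\Theta\,\delta'_K+K^{-1/3}$. Drop the restriction $b_k\le\sqrt K$, which Lemma 1 and Lemma 2(1) do not need.

Since $L(0,b,\theta)=\theta\phi(b)$, the resulting infimum at level $t+\varepsilon$ converges to $J(t+\varepsilon)$. Letting $\varepsilon\to0$ gives
$$\mathbb P(\beta\le t,\ \|x_*\|_\infty\le\delta_K')\le e^{-K(J(t)-o(1))}.$$
If the assertion failed for every $\delta$, a diagonal argument would give a sequence $\delta'_K\to0$ for which the left side is at least $K^{-1}\mathbb P(\beta\le t)$ infinitely often. This contradicts $E_K(t)\to I(t)<J(t)$. ∎

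## 6. Conclusion

Formula (4) gives the outage exponent of the Wiener receiver, in the sense of Theorem 1, for any bounded variance profile and entries of finite variance. For the flat profile, signatures of PSK type are optimal among i.i.d. signatures from load $1$, and uniform phases are optimal from load $1/2$. Below load $1/2$, no single law is best at all noise levels and thresholds. The results concern the lower tail on the logarithmic scale. They do not give the prefactor of the outage probability, or the exact threshold at which collisions first dominate for a given constellation.
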